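# A Short Proof of Asymptotic Normality for Target PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-PCA estimates a latent factor model from a partially observed target panel and a weighted auxiliary panel. This paper gives a short proof of the main theorem of Duan, Pelger and Xiong (2023): the asymptotic normality of the estimated loadings, strong and weak factors, and common components. Two exact identities replace the asymptotic analysis of sample eigenvectors and rotation matrices. The rotation, rates and variances are those of the original theorem. Distinct eigenvalues are not needed, and two of the limits hold without any restriction linking the time and cross-sectional dimensions. We also spell out the conditions that the original proof uses tacitly, and show by example that its printed hypotheses alone do not suffice.

## 1 Introduction

A panel with missing entries or weak factors may say too little about its own factor structure. Duan, Pelger and Xiong (2023), henceforth DPX, therefore combine it with an auxiliary panel. Their estimator, target-PCA, applies principal component analysis to a weighted matrix of pairwise second moments. Their main result, Theorem 2, gives its asymptotic distribution and underlies their confidence intervals and their choice of weight.

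The original proof rests on six lemmas. It finds the limits of the sample eigenvalues and of the rotation matrix, assigns a separate rotation to each unit, and passes through an infeasible factor estimator. Estimated loadings appear inside most error terms and are removed one term at a time.

We remove them once. Multiplying the eigenvector equation by a suitable $k\times k$ matrix writes the loading error exactly as a linear term that contains no estimated quantity, plus a quadratic remainder. The normal equations then give the factor error in terms of the loading error. The only result from spectral perturbation theory that we need is Weyl's inequality.

The argument covers every part of Theorem 2, including general missing patterns, a diverging weight and weak factors. It drops the assumption of distinct eigenvalues. For strong factors and common components it also drops both rate conditions. One qualification is necessary: read literally, the printed theorem is false (Appendix B). We therefore take its hypotheses in the form in which the original proof uses them, and mark each place where this differs from the printed text.

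The closest earlier proofs are those of DPX and of Xiong and Pelger (2023), who treat the pairwise estimator for one panel. Both follow Bai (2003). We take from them the rotation matrix, the decomposition (7) and the correction terms for missing data. Bai and Ng (2020) simplify the theory for complete panels with matrix norm bounds and equivalent rotations. They keep distinct eigenvalues and use the singular value decomposition of the data, which is unavailable here. Barigozzi (2026) uses the Weyl and Davis–Kahan inequalities for complete panels. Brini and Seregina (2026) extend target-PCA to general weighting operators, again without missing data.

Our linear algebra has classical sources. The projection step in Section 3.1 is that of Davis and Kahan (1970), and the normalization of the eigenvectors follows Stewart (1973). Linear approximations of eigenvectors and spectral projections are central to Abbe, Fan, Wang and Zhong (2020) and Moon and Weidner (2015). Our contribution is to observe that, with the rotation of DPX, these steps give an identity that can be read row by row and carries the whole proof.

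Sections 2 and 3 present the estimator and the two identities. Sections 4 and 5 state the assumptions and results, and Section 6 concludes. Appendix A contains the proofs and Appendix B the examples.

## 2 Model Setup

### 2.1 Model

Let $\mathcal X$ and $\mathcal Y$ index the $N_x$ auxiliary units and the $N_y$ target units, and let $N=N_x+N_y$. Both panels follow

$$Z_{ti}=F_t^\top\lambda_i+e_{ti},\qquad t=1,\dots,T,$$

with a fixed number $k$ of factors. The common component is $C_{ti}=F_t^\top\lambda_i$. The indicator $W_{ti}$ equals one if $Z_{ti}$ is observed, which is always the case for $i\in\mathcal X$. Write

$$Q_{ij}=\{s:W_{si}=W_{sj}=1\},\qquad \langle x_s\rangle_{ij}=\frac1{|Q_{ij}|}\sum_{s\in Q_{ij}}x_s .$$

Throughout, $T,N_x,N_y\to\infty$ with $N_y/N_x\to c\in[0,\infty)$, and $\delta=\min(N_y,T)$. Norms are Euclidean or Frobenius, and $C$ is a constant that depends on no index or dimension. Sums over units run over both panels unless stated otherwise.

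### 2.2 Estimator

The target weight is $\gamma=rN_x/N_y$ for a constant $r>0$. Put $\pi_i=1/N$ on $\mathcal X$ and $\pi_i=\gamma/N$ on $\mathcal Y$, and let $\pi_{ti}=\pi_iW_{ti}$. Although $\gamma$ may diverge,

$$\sum_i\pi_i\le 1+r,\qquad \max_i\pi_i\le (1+r)/N_y. \tag{1}$$

Let $S$ have entries $\sqrt{\pi_i\pi_j}\,\langle Z_{si}Z_{sj}\rangle_{ij}$. Let $D$ be the diagonal matrix of its $k$ largest eigenvalues, and let $U$ be a matrix of corresponding orthonormal eigenvectors, with rows $U_i^\top$. The target-PCA estimates are

$$\tilde\lambda_i=\frac{U_i}{\sqrt{\pi_i}},\qquad \tilde F_t=\Big(\sum_i\pi_{ti}\tilde\lambda_i\tilde\lambda_i^\top\Big)^{-1}\sum_i\pi_{ti}\tilde\lambda_iZ_{ti},\qquad \tilde C_{ti}=\tilde F_t^\top\tilde\lambda_i .$$

Let $L$ have rows $\sqrt{\pi_i}\lambda_i^\top$, and define

$$M=\frac1T\sum_sF_sF_s^\top,\quad A=L^\top L,\quad A_t=\sum_i\pi_{ti}\lambda_i\lambda_i^\top,\quad G=M^{-1}A^{-1},\quad H=D^{-1}U^\top LM .$$

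In the notation of DPX, $\sqrt N\,U=\tilde\Lambda^{(\gamma)}$, $\sqrt N\,L=\Lambda^{(\gamma)}$ and $H=H^{(\gamma)}$. We study the errors

$$d_i=H^{-1}\tilde\lambda_i-\lambda_i,\qquad f_t=H^\top\tilde F_t-F_t .$$

## 3 Two Exact Identities

Appendix A.1 shows that the inverses in this section exist with probability tending to one.

### 3.1 Identity 1: The Loading Error

Let $E=S-LML^\top$ and $B=L^\top U$, so that $H^\top=MBD^{-1}$. The eigenvector equation is

$$UD=LMB+EU. \tag{2}$$

The projection $P=I-LA^{-1}L^\top$ annihilates $L$. Hence

$$U=LA^{-1}B+PU,\qquad PU=PEUD^{-1}. \tag{3}$$

Multiplying (2) on the right by $B^{-1}M^{-1}$ gives $U(H^\top)^{-1}=L+EUB^{-1}M^{-1}$. Substituting (3) yields

$$U(H^\top)^{-1}-L=ELG^\top+EPEU\,D^{-1}B^{-1}M^{-1}. \tag{4}$$

Row $i$ of the left side is $\sqrt{\pi_i}\,d_i^\top$. On the right, sample eigenvalues and eigenvectors occur only in the term that is quadratic in $E$. We therefore need bounds on them, but not their limits.

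### 3.2 Identity 2: The Factor Error

The vector $H^\top\tilde F_t$ is the coefficient in the weighted regression of $Z_{ti}$ on $\lambda_i+d_i$. Since $Z_{ti}=(\lambda_i+d_i)^\top F_t+e_{ti}-d_i^\top F_t$, the normal equations read

$$\hat A_tf_t=\sum_i\pi_{ti}(\lambda_i+d_i)(e_{ti}-d_i^\top F_t), \tag{5}$$

where $\hat A_t=\sum_i\pi_{ti}(\lambda_i+d_i)(\lambda_i+d_i)^\top$. The rotation cancels from the common component, so

$$\tilde C_{ti}-C_{ti}=F_t^\top d_i+\lambda_i^\top f_t+f_t^\top d_i. \tag{6}$$

## 4 Assumptions

We restate the parts of DPX's Assumptions G2–G4 that we need. Define

$$\Delta_{ij}=\langle F_sF_s^\top\rangle_{ij}-M,\quad \eta_{ij}=\langle F_se_{sj}\rangle_{ij},\quad m_{ij}=\langle\mathbb E[e_{si}e_{sj}]\rangle_{ij},\quad \zeta_{ij}=\langle e_{si}e_{sj}\rangle_{ij}-m_{ij}.$$

Then $E_{ij}=\sqrt{\pi_i\pi_j}\,R_{ij}$, where

$$R_{ij}=\lambda_j^\top\Delta_{ij}\lambda_i+\lambda_j^\top\eta_{ji}+\eta_{ij}^\top\lambda_i+\zeta_{ij}+m_{ij}. \tag{7}$$

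**Assumption 1 (Observation pattern and factor model).**

1. $|Q_{ij}|\ge qT$ for a constant $q>0$, and $(W,\lambda)$ is independent of $(F,e)$.
2. $F_s$, $\lambda_i$ and $e_{si}$ have fourth moments at most $C$. The matrices $M$, $A$ and $A_t$ converge in probability to positive definite limits $\Sigma_F$, $\Sigma_\Lambda$ and $\Sigma_{\Lambda,t}$.
3. Given $W$, each of $\Delta_{ij}$, $\eta_{ij}$ and $\zeta_{ij}$ has second moment at most $C/T$.
4. $|\mathbb E[e_{si}e_{sj}]|\le\tau_{ij}$ with $\sum_j\tau_{ij}\le C$, and $\sum_s|\mathbb E[e_{si}e_{ti}]|\le C$.

These conditions come from G2 and G3, with $\Sigma_\Lambda=(\Sigma_{\Lambda_x}+r\Sigma_{\Lambda_y})/(1+c)$ and similarly for $\Sigma_{\Lambda,t}$. We read independence jointly and part 3 for given $W$, as DPX do when they factor expectations.

**Assumption 2 (Moment conditions).** Each of the following has second moment at most $C/\delta^2$:

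1. $\sum_j\pi_j\lambda_j\eta_{ij}^\top$ and $\sum_j\pi_j\lambda_j\zeta_{ij}$, for $i\in\mathcal Y$ (G4.1 and G4.3);
2. $\sum_{i\in\mathcal X}\sum_j\pi_i\pi_j\lambda_j\eta_{ij}^\top\lambda_i\lambda_i^\top$ (G4.2, transposed);
3. $\sum_{i\in\mathcal X}\sum_j\pi_i\pi_j\zeta_{ij}\lambda_j(\lambda_i^\top,e_{ti})$ (G4.4);
4. $\sum_i\pi_{ti}\Delta_{ij}\lambda_ie_{ti}$, for every $j$ (G4.5).

To obtain these from the cited conditions, split each sum by panel. Since $\pi_i\le1/N_x$ on $\mathcal X$, $\pi_i\le r/N_y$ on $\mathcal Y$ and $N_y\le CN_x$, each piece has second moment at most $C/(N_yT)\le C/\delta^2$.

**Assumption 3 (G4.2 and G4.4 as applied by DPX).** The following two sums are $O_p(1/\delta)$:

$$\sum_{i,j}\pi_{ti}\pi_j\lambda_j\lambda_j^\top\eta_{ji}\lambda_i^\top,\qquad \sum_{i,j}\pi_{ti}\pi_j\lambda_j\lambda_j^\top\big\langle F_s(e_{si}e_{ti}-\mathbb E[e_{si}e_{ti}])\big\rangle_{ij}.$$

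The first bound is G4.2 with $W_{ti}$ inserted, which DPX need for part 4 of their Lemma 6. The second is G4.4 with errors at two different dates, which is how they apply it in part 1 of that lemma. Bai and Ng (2020, Assumption A3) impose its analogue for complete panels. Both bounds hold in the i.i.d. model of DPX, and neither can be omitted (Appendix B).

The leading terms of the errors are built from

$$\Omega_i=\sum_j\pi_j\lambda_j\lambda_j^\top\eta_{ji},\quad \xi_t=\sum_j\pi_{tj}\lambda_je_{tj},\quad J_i=\sum_j\pi_j\lambda_j\lambda_j^\top\Delta_{ij},\quad \mathbf J_t=\sum_i\pi_{ti}J_i\lambda_i\lambda_i^\top .$$

DPX denote the last two by $X_i^{(\gamma)}$ and $\mathbf X_t^{(\gamma)}$. Let $G_0=\Sigma_F^{-1}\Sigma_\Lambda^{-1}$ and $v_t=G_0^\top F_t$.

**Assumption 4 (Central limit theorem).** Fix $i\in\mathcal Y$ and $t$. For a $\sigma$-field $\mathcal G$ that makes $\lambda_i$ and $F_t$ measurable,

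$$z=\begin{pmatrix}\sqrt T\,\Omega_i\\ \sqrt{N_y}\,\xi_t\\ \sqrt T\,J_i\lambda_i\\ \sqrt T\,\mathbf J_t^\top v_t\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}\Gamma_\Lambda&0&0&0\\0&\Gamma_F&0&0\\0&0&\Psi_\Lambda&\Psi_{F\Lambda}^\top\\0&0&\Psi_{F\Lambda}&\Psi_F\end{pmatrix}\right)\quad\mathcal G\text{-stably}.$$

That is, $z$ converges jointly with every $\mathcal G$-measurable variable, and its limit has the stated law given $\mathcal G$.

This is G4.6–G4.8. The matrices $\Gamma_\Lambda$ and $\Gamma_F$ are the "obs" matrices of DPX, and $\Psi_\Lambda,\Psi_F,\Psi_{F\Lambda}$ are the values of their functions $h,g,g^{\rm cov}$. DPX list the limits separately and treat them as asymptotically independent in their proof, so we state them jointly. They print $\mathbf J_tv_t$ in G4.8. The term that occurs is $\mathbf J_t^\top v_t$, and this is the term whose variance their Corollary 1 computes.

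For weak factors, let the subscripts $\mathrm w$ and $\mathrm s$ select the weak and the remaining coordinates. Suppose that $\sum_{i\in\mathcal Y}\|\lambda_{i,\mathrm w}\|^2$ grows at the rate $g(N_y)=o(N_y)$. Put $N_{\mathrm w}=\min(N_y^2/g(N_y),N_x)$ and $\delta_{\mathrm w}=\min(N_{\mathrm w},T)$.

**Assumption 5 (Weak factors).** Assumption 4 holds with $\sqrt{N_{\mathrm w}}\,(\xi_t)_{\mathrm w}$ and $\Gamma_{\mathrm w}$ in place of $\sqrt{N_y}\,\xi_t$ and $\Gamma_F$. The weak and strong loadings are asymptotically orthogonal, in the sense that $(A_t)_{\mathrm{ws}}=o_p(\sqrt{\delta/\delta_{\mathrm w}})$.

The first part is the weak-factor clause of G4.7. DPX do not define asymptotic orthogonality, and their proof takes the two groups of loadings to be orthogonal. Our definition includes that case. When $T=O(N_y)$, it says only that $(\Sigma_{\Lambda,t})_{\mathrm{ws}}=0$.

## 5 Inferential Theory

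### 5.1 Consistency

The rates in Theorem 1.1 of DPX follow directly from (4) and (5).

**Theorem 1.** *Under Assumption 1,*

$$\sum_i\pi_i\|\tilde\lambda_i-H\lambda_i\|^2=O_p(1/\delta),$$

*and $d_i$ and $f_t$ are $O_p(\delta^{-1/2})$ for each $i$ and $t$. If also $\max_t\|A_t^{-1}\|=O_p(1)$, then*

$$\frac1T\sum_t\|\tilde F_t-(H^\top)^{-1}F_t\|^2=O_p(1/\delta).$$

The uniform bound on $A_t^{-1}$ is implicit in DPX's proof of the last statement. We use it nowhere else.

### 5.2 Asymptotic Normality

**Proposition 1.** *Under Assumptions 1 and 2, for each $i\in\mathcal Y$ and $t$,*

$$d_i=G(\Omega_i+J_i\lambda_i)+O_p(1/\delta), \tag{8}$$

$$A_tf_t=\xi_t-\mathbf J_t^\top G^\top F_t+\kappa_t+O_p(1/\delta), \tag{9}$$

*where $\kappa_t=\sum_j\pi_{tj}(G\Omega_je_{tj}-\lambda_j\Omega_j^\top G^\top F_t)$. If Assumption 3 also holds, then $\kappa_t=O_p(1/\delta)$.*

The variances in Theorem 2 of DPX are, in our notation,

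$$\begin{aligned}
V_\Lambda&=G_0(\Gamma_\Lambda+\Psi_\Lambda)G_0^\top,\\
V_F&=\Sigma_{\Lambda,t}^{-1}\Big(\frac\delta{N_y}\Gamma_F+\frac\delta T\Psi_F\Big)\Sigma_{\Lambda,t}^{-1},\\
V_{\mathrm w}&=[(\Sigma_{\Lambda,t})_{\mathrm{ww}}]^{-1}\Big(\frac{\delta_{\mathrm w}}{N_{\mathrm w}}\Gamma_{\mathrm w}+\frac{\delta_{\mathrm w}}T(\Psi_F)_{\mathrm{ww}}\Big)[(\Sigma_{\Lambda,t})_{\mathrm{ww}}]^{-1},\\
V_C&=\frac\delta TF_t^\top V_\Lambda F_t+\lambda_i^\top V_F\lambda_i-\frac{2\delta}T\lambda_i^\top\Sigma_{\Lambda,t}^{-1}\Psi_{F\Lambda}G_0^\top F_t .
\end{aligned}$$

DPX derive a normal limit and then standardize it, which presupposes that the variance does not degenerate. Accordingly, each statement below assumes $V^{-1}=O_p(1)$ for the variance $V$ that it inverts.

**Theorem 2.** *Under Assumptions 1–4, the following hold for each $i\in\mathcal Y$ and $t$.*

1. *Loadings. If $\sqrt T/N_y\to0$, then*
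$$\sqrt T\,V_\Lambda^{-1/2}(H^{-1}\tilde\lambda_i-\lambda_i)\xrightarrow{d}\mathcal N(0,I).$$

2. *Factors.*
   - *Case 1. We have*
   $$\sqrt\delta\,V_F^{-1/2}(H^\top\tilde F_t-F_t)\xrightarrow{d}\mathcal N(0,I).$$
   *The same holds for any subvector, such as the strong factors, with the corresponding block of $V_F$.*
   - *Case 2. If Assumption 5 holds and $\sqrt T/N_y\to0$, then*
   $$\sqrt{\delta_{\mathrm w}}\,V_{\mathrm w}^{-1/2}(H^\top\tilde F_t-F_t)_{\mathrm w}\xrightarrow{d}\mathcal N(0,I).$$

3. *Common components. We have*
$$\sqrt\delta\,V_C^{-1/2}(\tilde C_{ti}-C_{ti})\xrightarrow{d}\mathcal N(0,1).$$

DPX also assume that $\Sigma_F\Sigma_\Lambda$ has distinct eigenvalues, and they require both $\sqrt T/N_y\to0$ and $\sqrt{N_y}/T\to0$ throughout parts 2 and 3.

Under those two rate conditions, the remainders in (8) and (9) are of smaller order than both $N_y^{-1/2}$ and $T^{-1/2}$. Proposition 1 then applies to degenerate cases as well. For instance, if $\mathbf J_t=o_p(N_y^{-1/2})$, as happens without missing data, (9) gives

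$$\sqrt{N_y}\,f_t\xrightarrow{d}\mathcal N(0,\Sigma_{\Lambda,t}^{-1}\Gamma_F\Sigma_{\Lambda,t}^{-1})$$

even when $T/N_y\to0$. Without such information about a term with zero limit variance, the standardized error can diverge (Example 3).

## 6 Conclusion

The inferential theory of target-PCA follows from the identities (4) and (5), together with moment bounds that involve no estimated quantity. The diverging weight is controlled by (1), and the rotation matrix never has to converge. The weak-factor result is one block of the expansion that also gives the strong-factor result.

## Appendix A: Proofs

Define

$$\varepsilon_i^2=\sum_j\pi_jR_{ij}^2,\qquad \varepsilon^2=\sum_i\pi_i\varepsilon_i^2=\|E\|^2,\qquad b_i=\sum_j\pi_j\lambda_jR_{ij}.$$

Row $i$ of $E$ has norm $\sqrt{\pi_i}\,\varepsilon_i$, and row $i$ of $EL$ is $\sqrt{\pi_i}\,b_i^\top$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumption 1, $\varepsilon$ and each $\varepsilon_i$ are $O_p(\delta^{-1/2})$, and $H$ and $H^{-1}$ are $O_p(1)$. There is a $K=O_p(1)$ such that, with probability tending to one, for all $i$,*

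$$\|d_i-Gb_i\|\le K\varepsilon\,\varepsilon_i,\qquad \|d_i\|\le K\varepsilon_i .$$

*Proof.* By Assumptions 1.1–1.3, the first four terms of (7) have second moments at most $C/T$. By (1) and Assumption 1.4, $\sum_j\pi_jm_{ij}^2\le C/N_y$. Hence $\mathbb E\varepsilon_i^2\le C/\delta$ and $\mathbb E\varepsilon^2\le C/\delta$.

The nonzero eigenvalues of $LML^\top$ are those of $M^{1/2}AM^{1/2}$, which has a positive definite limit. Weyl's inequality states that the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. Therefore $D$ and $D^{-1}$ are $O_p(1)$.

By (3), $\|PU\|\le\varepsilon\|D^{-1}\|=o_p(1)$, and so

$$I=U^\top U=B^\top A^{-1}B+o_p(1).$$

Thus $B$ is invertible with probability tending to one, and $B$ and $B^{-1}$ are $O_p(1)$. The same follows for $H^\top=MBD^{-1}$.

Row $i$ of (4) now gives

$$\|d_i-Gb_i\|\le\varepsilon_i\,\varepsilon\,\|D^{-1}B^{-1}M^{-1}\|.$$

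The bound on $d_i$ follows because $\|b_i\|\le\varepsilon_i\|L\|$. ∎

*Proof of Theorem 1.* Lemma 1 gives $d_i=O_p(\delta^{-1/2})$ and $\sum_i\pi_i\|d_i\|^2\le K^2\varepsilon^2=O_p(1/\delta)$. This proves the claims about loadings, since $\tilde\lambda_i-H\lambda_i=Hd_i$.

By independence and (1),

$$\mathbb E\|\xi_t\|^2\le C\sum_{i,j}\pi_i\pi_j\tau_{ij}\le C/N_y. \tag{10}$$

Applying the Cauchy–Schwarz inequality to (5) gives

$$\|\hat A_t-A_t\|\le K'\varepsilon,\qquad \|\hat A_tf_t\|\le\|\xi_t\|+K'\varepsilon\Big[\|F_t\|+\Big(\sum_i\pi_ie_{ti}^2\Big)^{1/2}\Big], \tag{11}$$

where $K'=O_p(1)$ does not depend on $t$. Hence $\hat A_t^{-1}=O_p(1)$ and $f_t=O_p(\delta^{-1/2})$.

If $\max_t\|A_t^{-1}\|=O_p(1)$, then also $\max_t\|\hat A_t^{-1}\|=O_p(1)$. Squaring (11) and averaging over $t$ gives $T^{-1}\sum_t\|f_t\|^2=O_p(1/\delta)$. The last claim follows because $H^{-1}=O_p(1)$. ∎

### A.2 Proof of Proposition 1

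By (7), $b_i=J_i\lambda_i+\Omega_i+\rho_i$, where

$$\rho_i=\Big(\sum_j\pi_j\lambda_j\eta_{ij}^\top\Big)\lambda_i+\sum_j\pi_j\lambda_j\zeta_{ij}+\sum_j\pi_j\lambda_jm_{ij}. \tag{12}$$

**Lemma 2.** *Under Assumptions 1 and 2, $\rho_i=O_p(1/\delta)$ for each $i\in\mathcal Y$, and*

$$\sum_i\pi_{ti}\,\rho_i\,(\lambda_i^\top,e_{ti})=O_p(1/\delta),\qquad \sum_i\pi_{ti}J_i\lambda_ie_{ti}=O_p(1/\delta).$$

*Proof.* The row vector $a_i=(\lambda_i^\top,e_{ti})$ is bounded in $L^4$. For every $i$, the third term of (12) has $L^2$ norm at most $C\sum_j\pi_j\tau_{ij}\le C/N_y$.

For $i\in\mathcal Y$, Assumption 2.1 and Hölder's inequality bound the $L^{4/3}$ norm of $\rho_i$ by $C/\delta$. Hence $\mathbb E\|\rho_ia_i\|\le C/\delta$. This proves the first claim and handles the target units in the first sum.

For the auxiliary units, $\pi_{ti}=\pi_i$. The third term of (12) is handled as before, and the second by Assumption 2.3. In the first term, the matrix $\Theta=\sum_j\pi_j\lambda_j\eta_{ij}^\top$ is the same for all $i\in\mathcal X$, because $Q_{ij}=Q_{jj}$. This term therefore contributes

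$$\Theta\sum_{i\in\mathcal X}\pi_i\lambda_i\lambda_i^\top\qquad\text{and}\qquad\Theta\sum_{i\in\mathcal X}\pi_i\lambda_ie_{ti}.$$

The former is $O_p(1/\delta)$ by Assumption 2.2. The latter is $O_p(T^{-1/2})\,O_p(N_y^{-1/2})$ by Assumption 1.3 and the calculation in (10).

The last sum in the lemma equals $\sum_j\pi_j\lambda_j\lambda_j^\top\sum_i\pi_{ti}\Delta_{ij}\lambda_ie_{ti}$. Its expected norm is at most $C/\delta$ by Assumption 2.4 and the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 1.* Equation (8) is immediate from Lemmas 1 and 2.

In (5), replace $\hat A_t$ by $A_t$, drop $\sum_i\pi_{ti}d_id_i^\top F_t$, and replace each remaining $d_i$ by $Gb_i$. The first two changes cost $O_p(1/\delta)$ by (11) and Theorem 1. By Lemma 1, the third costs at most

$$K\varepsilon\sum_i\pi_i\varepsilon_i\big(|e_{ti}|+\|\lambda_i\|\|F_t\|\big)=\varepsilon^2\,O_p(1).$$

Therefore

$$A_tf_t=\xi_t+G\sum_i\pi_{ti}b_ie_{ti}-\Big(\sum_i\pi_{ti}b_i\lambda_i^\top\Big)^\top G^\top F_t+O_p(1/\delta).$$

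Substituting $b_i=J_i\lambda_i+\Omega_i+\rho_i$ and applying Lemma 2 gives (9).

It remains to bound $\kappa_t$. The matrix $\sum_i\pi_{ti}\Omega_i\lambda_i^\top$ is the first sum in Assumption 3. The vector $\sum_i\pi_{ti}\Omega_ie_{ti}$ differs from the second sum by a term whose expected norm is at most

$$\frac C{qT}\max_i\sum_s|\mathbb E[e_{si}e_{ti}]|\le \frac CT .$$

Hence $\kappa_t=O_p(1/\delta)$. ∎

### A.3 Proof of Theorem 2

*Step 1: Linear forms.* Let $z_1,\dots,z_4$ be the blocks of $z$. By Assumption 1, $G\to G_0$ and $A_t\to\Sigma_{\Lambda,t}$ in probability, and $\mathbb E\|\mathbf J_t\|\le C/\sqrt T$. In particular, $\mathbf J_t^\top G^\top F_t=\mathbf J_t^\top v_t+o_p(T^{-1/2})$. Proposition 1, equation (6) and $f_t^\top d_i=O_p(1/\delta)$ now give

$$\begin{aligned}
\sqrt T\,d_i&=G_0(z_1+z_3)+o_p(1)+O_p(\sqrt T/\delta),\\
\sqrt\delta\,f_t&=\Sigma_{\Lambda,t}^{-1}\big(\sqrt{\delta/N_y}\,z_2-\sqrt{\delta/T}\,z_4\big)+o_p(1),\\
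\sqrt\delta\,(\tilde C_{ti}-C_{ti})&=\sqrt{\delta/T}\,F_t^\top G_0(z_1+z_3)+\lambda_i^\top\sqrt\delta\,f_t+o_p(1).
\end{aligned}$$

If $\sqrt T/N_y\to0$, then $\sqrt T/\delta\to0$. Under the limit law of $z$, the three linear forms have conditional variances $V_\Lambda$, $V_F$ and $V_C$.

*Step 2: Weak factors.* The weak rows of (9) read

$$(A_t)_{\mathrm{ww}}(f_t)_{\mathrm w}=(\xi_t-\mathbf J_t^\top G^\top F_t)_{\mathrm w}-(A_t)_{\mathrm{ws}}(f_t)_{\mathrm s}+O_p(1/\delta).$$

The second term on the right is $o_p(\delta_{\mathrm w}^{-1/2})$ by Assumption 5 and Theorem 1. So is the remainder, since $\sqrt{\delta_{\mathrm w}}/\delta\le\sqrt T/\delta\to0$. With $z_{\mathrm w}=\sqrt{N_{\mathrm w}}\,(\xi_t)_{\mathrm w}$, we obtain

$$\sqrt{\delta_{\mathrm w}}\,(f_t)_{\mathrm w}=[(\Sigma_{\Lambda,t})_{\mathrm{ww}}]^{-1}\big(\sqrt{\delta_{\mathrm w}/N_{\mathrm w}}\,z_{\mathrm w}-\sqrt{\delta_{\mathrm w}/T}\,(z_4)_{\mathrm w}\big)+o_p(1).$$

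Under the limit law in Assumption 5, this linear form has conditional variance $V_{\mathrm w}$.

*Step 3: Standardization.* The coefficients of each linear form are $\mathcal G$-measurable. They depend on the dimensions only through ratios that lie in $[0,1]$, so every subsequence has a further subsequence along which these ratios converge.

Along this further subsequence, the variance $V$ tends to a limit $V_\infty$, which is almost surely nonsingular because $V^{-1}=O_p(1)$. By stable convergence, the scaled error converges jointly with $V$ to a variable whose law given $\mathcal G$ is $\mathcal N(0,V_\infty)$. The standardized error therefore converges to $\mathcal N(0,I)$. This limit does not depend on the subsequence, so the whole sequence converges. The same argument applies to subvectors. ∎

## Appendix B: The Tacit Conditions

### B.1 Assumption 3 in the i.i.d. Model

Suppose, as in the simplified model of DPX, that the errors are centered, mutually independent and independent of $(W,\lambda,F)$. Both sums in Assumption 3 have the form $\sum_{i,s}c_{is}x_{is}$, where $x_{is}$ is $e_{si}$ or $e_{si}e_{ti}-\mathbb E[e_{si}e_{ti}]$. In either case the $x_{is}$ are centered and uncorrelated, with bounded variance. The coefficients are functions of $(W,\lambda,F)$ and satisfy

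$$\|c_{is}\|\le\pi_i(1+\|\lambda_i\|)\,\|F_s\|\operatorname{tr}(A)/(qT).$$

The conditional second moments are thus $O_p(1/(N_yT))$, which gives Assumption 3.

### B.2 Counterexamples to the Literal Statement

The proofs above do not use these examples. Each satisfies the printed hypotheses of DPX's Theorem 2, namely G2–G4, distinct eigenvalues and both rate conditions, but violates its conclusion for the factors. Throughout, $k=1$, $\lambda_i=1$, $\gamma=1$, $N_x=N_y$ and $t=1$.

**Example 1 (Assumption 3).** Let $N=T$, and let $F_1$ and all $e_{si}$ be independent standard normal variables. Write $e_s$ for the vector of errors at date $s$. For $s\ge2$ put $F_s=u^\top e_s$, where the unit vector $u$ is chosen in one of two ways.

- (a) Nothing is missing, and $u=e_1/\|e_1\|$.
- (b) Of the last $T/4$ target units, half have $u_i=2/\sqrt T$ and half have $u_i=-2/\sqrt T$. All other $u_i$ are zero. The units with $u_i<0$ are missing at date 1, and nothing else is missing.

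The factors are i.i.d. standard normal. Given $e_1$, the vectors $e_s^\perp=e_s-uF_s$, $s\ge2$, are i.i.d. $\mathcal N(0,I-uu^\top)$ and independent of the factors.

One missing date changes a time average by $O(1/T)$ in every $L^p$. Hence $\Delta_{ij}=O(1/T)$, which gives G4.5 and G4.8. The conditions on factors alone or on errors alone hold as in the i.i.d. model. In the parts of G4.4 that contain $F_s$, the double sum over units has $L^2$ norm $O(T)$ at each date, and the normalization is $O(1/T)$.

The remaining conditions follow from

$$\eta_{ji}=\frac{u_i}T\sum_{s\ge2}F_s^2+\frac1T\sum_{s\ge2}F_se_{si}^\perp+O(1/T).$$

G3.4 holds because $\mathbb Eu_i^2\le4/T$. G4.1 and G4.2 hold because the sum of the $u_i$ over either panel is bounded in $L^2$. G4.6 holds with variance 2 in (a) and 1 in (b), and the convergence is joint as in Assumption 4.

The same expansion gives

$$\sqrt T\,\kappa_1=\frac1{\sqrt T}\sum_iW_{1i}u_i(e_{1i}-F_1)+o_p(1),$$

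which tends to $1$ in (a) and to $-F_1/4$ in (b). By (9), the standardized factor error has limit $\mathcal N(1,1)$ in (a), and a limit with variance above one in (b). Only the second bound of Assumption 3 fails in (a), and only the first fails in (b).

**Example 2 (Separate central limit theorems).** Let $T=N_y$, with nothing missing. Let the factors and target errors be independent standard normal variables, and let the auxiliary panel be a copy of the target. The printed hypotheses allow this, since each error is correlated with only one other. Then $\sqrt{N_y}\,\xi_1\sim\mathcal N(0,1)$. However, G4.7 adds the variances of the two panels and sets $\Gamma_F=1/2$. With that value, the standardized error tends to $\mathcal N(0,2)$.

**Example 3 (Degenerate variance).** Let all factors and errors be independent standard normal variables, and let $N_y\sim T^{3/2}$. Let half of the target units be missing in the last $\lfloor T^{3/4}\rfloor$ periods. Every pair involving such a unit has the same $\Delta_{ij}$, of exact order $T^{-5/8}$, so $\mathbf J_1$ has this order too. Thus $\Psi_F=0$, and standardization multiplies $f_1$ by a constant times $\sqrt{N_y}$. By (9), the standardized error is of order $T^{3/4-5/8}$ and diverges.
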